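\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\Target}{\mathcal{T}}
\newcommand{\Algo}{\mathcal{A}}
\newcommand{\Rand}{\mathcal{R}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Graph}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Proving Privacy Amplification by Scramblers\\ using a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Suppose that volunteers send encrypted records to computing nodes, and that
the destination of each record depends on its content. To keep an eavesdropper
from learning these destinations, one can redirect some messages at random,
add dummies and shuffle the result. Ladjel, Anciaux, Bellet and Scerri proved
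an explicit $(\epsilon,\delta)$-differential privacy guarantee for this
mechanism by bounding a hockey-stick divergence through a sum of independent
random variables. We give a short proof that works directly with the event
tested by the eavesdropper. This event is a symmetric set of words. If its
letters are nearly uniform, it reveals little, and otherwise it contains few
words. The only fact we quote is the subadditivity of entropy. The proof
covers all parameter values, improves $\delta$ by a factor $e$, and extends to
general local randomizers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a decentralized computation, encryption hides what a message says but not
where it goes. If each computing node of a medical study handles one age
range, the traffic alone discloses the age range of every patient. Ladjel,
Anciaux, Bellet and Scerri~\cite{LABS} address this with \emph{scramblers}:
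relays that receive messages whose destinations have been locally randomized,
add dummy messages, and forward everything in random order. Their main theorem
\cite[Theorem~4]{LABS} quantifies how privacy improves with the numbers of
sources and dummies.

Their proof extends the privacy blanket analysis of Balle, Bell, Gasc\'on and
Nissim~\cite{BBGN}, which remains the starting point of recent work on bounds
of this form~\cite{SCW,TL}. That analysis expresses privacy as a divergence,
computes the law of a random multiset, arrives at the expected positive part
of a sum of independent variables, and estimates it by concentration.

Our first contribution is a proof of the same theorem that needs none of these
four stages. We fix the event tested by the adversary and attach two numbers
to it, its density $q$ and its bias $\tau$. Counting shows that the event
violates $\epsilon$-differential privacy by at most $q(b\tau-a)$, where $a$
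and $b$ are the constants of the theorem. A classical entropy argument gives
$q\le e^{-2k\tau^2}$, where $k$ is the number of random messages involved. The
theorem follows by multiplying the two bounds. Our second contribution is to
show that the same steps give the version for general local randomizers
\cite[Theorem~5]{LABS}.

Section~\ref{sec:problem} describes the mechanism. Section~\ref{sec:main}
states the theorem, proves it and compares the proof with the earlier one.
Section~\ref{sec:rw} discusses the origin of the ideas, and
Section~\ref{sec:conclusion} concludes. General randomizers are treated in
Appendix~\ref{app:generic}.

\section{Problem Definition}
\label{sec:problem}

We first recall the mechanism and the privacy notion of~\cite{LABS}, then
define the two quantities used in our analysis.

\subsection{Execution Model}

A scrambler serves $n\ge1$ sources and a set $\Target$ of $T\ge2$ targets.
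Source $i$ has one message, intended for $t_i\in\Target$, so the input
\emph{communication graph} is described by $\Graph=(t_1,\dots,t_n)$. Given a
sampling rate $\sigma\in[0,1]$ and an integer $d\ge0$, the algorithm
$\Algo_\sigma^{n,d}$ runs as follows, with all random choices independent.
\begin{enumerate}
\item Each source keeps its target with probability $1-\sigma$. Otherwise it
\emph{resamples}: it replaces its target by a uniform element of $\Target$.
\item The scrambler adds $d$ dummy messages, each with a uniform target in
$\Target$.
\item The scrambler outputs the $n+d$ targets in uniformly random order.
\end{enumerate}

\subsection{Adversary Model}

The adversary sees only the output list of targets. Two communication graphs
are \emph{neighbors} if they differ in the target of at most one source.

\begin{definition}[Differential privacy]
An algorithm $\Algo$ is $(\epsilon,\delta)$-DP if, for all neighbors
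$\Graph,\Graph'$ and every set $\Out$ of outputs,
\begin{equation}
\label{eq:dp}
P[\Algo(\Graph)\in\Out]-e^\epsilon P[\Algo(\Graph')\in\Out]\le\delta .
\end{equation}
\end{definition}

\subsection{Symmetric Sets}

We call the elements of $\Target^k$ \emph{words}. A set of words is
\emph{symmetric} if it is invariant under permutations of the $k$ positions.

\begin{definition}[Density and bias]
\label{def:bias}
For a nonempty symmetric set $E\subseteq\Target^k$, let $\nu(t)$ be the
fraction of its words that begin with $t$. The density and the bias of $E$ are
\[
q=\frac{|E|}{T^k},\qquad
\tau=\max_{t\in\Target}\Big|\nu(t)-\frac1T\Big| .
\]
\end{definition}

\begin{example}
The set $\Target^k$ has density $1$ and no bias. The event that all messages
go to a given target has the largest possible bias, $1-1/T$, but its density
is only $T^{-k}$.
\end{example}

\section{Privacy of Scramblers by Counting}
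\label{sec:main}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$ and $a=e^\epsilon-1$, and let $b$ be any positive number with
$b\ge(1-\sigma)T(1+e^\epsilon)$. For $\sigma>0$, put
\[
\delta_\star=\frac1{\sigma n}\sum_{m=1}^n\frac{m}{m+d}\binom nm
\sigma^m(1-\sigma)^{n-m}\frac{b^2}{4a}e^{-\frac{2(m+d)a^2}{b^2}},
\]
and for $\sigma=0$, put
\[
\delta_\star=\frac1{d+1}\,\frac{b^2}{4a}\,e^{-\frac{2(d+1)a^2}{b^2}} .
\]
Then $\Algo_\sigma^{n,d}$ is $(\epsilon,\delta)$-DP for every
$\delta\ge\delta_\star/e$.
\end{theorem}

Theorem~4 of \cite{LABS} is the assertion for $\delta\ge\delta_\star$ and
\[
b=(1-\sigma)T(1+e^\epsilon)-2\sigma(1-e^\epsilon).
\]
This value is admissible: it is positive and exceeds our lower limit by
$2\sigma a\ge0$.

\begin{remark}[The sign of $a$]
The statement in \cite{LABS} prints $a=1-e^\epsilon$. This is a misprint, since
it would allow $\delta<0$, for which \eqref{eq:dp} fails with $\Out=\emptyset$.
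Lemmas~3 and~4 of \cite{LABS} give $-a=1-e^\epsilon$, which is the value used
here.
\end{remark}

\begin{remark}[Other randomizers]
Uniform resampling lets us phrase the proof in terms of counting, but it is
not essential. See Appendix~\ref{app:generic}.
\end{remark}

\subsection{Privacy Analysis}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Fix a set $\Out$ and neighbors
$\Graph,\Graph'$. We may assume that they agree on the first $n-1$ sources,
and that source $n$ has target $t$ in $\Graph$ and $t'$ in $\Graph'$.

\paragraph*{Step 1: Bounding the violation by the bias}
The law of the output is unchanged if the scrambler first sorts its $n+d$
targets and then applies an independent uniform permutation $\pi$. Condition
on $\pi$ and on the set $B$ of sources among the first $n-1$ that resample.
The pair $(\pi,B)$ has the same law under both inputs. Put $m=|B|+1$ and
$k=m+d$.

What remains random is a word $Y\in\Target^k$ with independent letters. Its
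first letter is the target emitted by source $n$. The others come from $B$ and
from the dummies, and are uniform. The output is the same function of $Y$
under both inputs, and because of the sorting this function ignores the order
of the letters. Thus the output lies in $\Out$ exactly when $Y$ lies in a
certain symmetric set $E$.

Let $p_t$ and $p_{t'}$ be the conditional probabilities of $Y\in E$ under
$\Graph$ and $\Graph'$. We will show that
\begin{equation}
\label{eq:goal}
p_t-e^\epsilon p_{t'}\le\frac1e\cdot\frac{b^2}{4ak}\,e^{-2ka^2/b^2}.
\end{equation}
This is clear if $E$ is empty. Otherwise take $\nu,q,\tau$ from
Definition~\ref{def:bias}. If the first letter is uniform, then $Y\in E$ has
probability $q$. If it is set to $t$, the probability is
$\nu(t)|E|/T^{k-1}=qT\nu(t)$. Hence
\begin{align*}
p_t&=\sigma q+(1-\sigma)qT\nu(t)\\
&=q\big[1+(1-\sigma)T\big(\nu(t)-\tfrac1T\big)\big],
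\end{align*}
and likewise for $t'$. So both probabilities lie within $q(1-\sigma)T\tau$
of~$q$, and
\begin{align}
p_t-e^\epsilon p_{t'}
&\le q\big[1-e^\epsilon+(1+e^\epsilon)(1-\sigma)T\tau\big]\nonumber\\
&\le q\,(b\tau-a).\label{eq:violation}
\end{align}

\paragraph*{Step 2: Bounding the density by the bias}
Write $H(X)=-\sum_xP[X=x]\ln P[X=x]$ for entropy. We use its subadditivity:
$H(X_1,\dots,X_k)\le\sum_iH(X_i)$ for any random variables with finitely many
values \cite[Chapter~2]{CT}. The following estimate is classical (see
Section~\ref{sec:rw}).

\begin{lemma}
\label{lem:small}
A nonempty symmetric set $E\subseteq\Target^k$ with density $q$ and bias
$\tau$ satisfies $q\le e^{-2k\tau^2}$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $E$. By symmetry each letter $X_i$ has law $\nu$, so
$\ln|E|=H(X)\le kH(X_1)$. Let $u$ be a value of $\nu$ with $|u-1/T|=\tau$.
Since $-x\ln x$ is concave, replacing the other $T-1$ values by their average
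does not decrease the entropy:
\[
H(X_1)\le g(u):=-u\ln u-(1-u)\ln\frac{1-u}{T-1}.
\]
The function $g$ is continuous on $[0,1]$, with $g(1/T)=\ln T$, $g'(1/T)=0$
and $g''(x)=-\frac1{x(1-x)}\le-4$ on $(0,1)$. Therefore
$g(u)\le\ln T-2\tau^2$, and $|E|\le T^ke^{-2k\tau^2}$.
\end{proof}

\paragraph*{Step 3: Multiplying the two bounds}
Put $z=b\tau-a$. If $z\le0$, then \eqref{eq:violation} already gives
\eqref{eq:goal}. If $z>0$, we use Lemma~\ref{lem:small} and
$b^2\tau^2=(a+z)^2\ge a^2+2az$ to get
\[
p_t-e^\epsilon p_{t'}\le z\,e^{-2k\tau^2}
\le z\,e^{-4kaz/b^2}\,e^{-2ka^2/b^2}.
\]
The inequality $xe^{-x}\le1/e$ at $x=4kaz/b^2$ now gives \eqref{eq:goal}.

Finally, average \eqref{eq:goal} over $(\pi,B)$, recalling that $k=m+d$. If
$\sigma=0$, then $m=1$. If $\sigma>0$, each $m\in\{1,\dots,n\}$ occurs with
probability
\[
\tbinom{n-1}{m-1}\sigma^{m-1}(1-\sigma)^{n-m}
=\tfrac{m}{\sigma n}\tbinom nm\sigma^m(1-\sigma)^{n-m}.
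\]
In both cases the right side of \eqref{eq:goal} averages to $\delta_\star/e$,
and its left side averages to the left side of \eqref{eq:dp}. This proves
Theorem~\ref{thm:main}.\qed

\subsection{Comparison with the Earlier Proof}

The proof in \cite{LABS} consists of the following parts, of which all but the
third are imported or adapted from \cite{BBGN}:
\begin{enumerate}
\item the characterization of privacy by the hockey-stick divergence (Lemma~1
of \cite{LABS});
\item two properties of that divergence, used to condition on $B$ and to
remove the other sources (Lemmas~A.1 and~A.2 of \cite{BBGN});
\item a sum over permutations that computes the law of a random multiset and
leads to $\Ex[\sum_iL_i]_+$, for independent ``privacy amplification''
variables $L_i$ (Lemma~2);
\item Hoeffding's inequality and its conversion into a bound on this expected
positive part (Lemma~3);
\item the mean and range of the $L_i$ (Lemmas~4 and~5).
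\end{enumerate}
We keep the idea of conditioning on $B$. Since the event $\Out$ is fixed, this
costs only the law of total probability. The exponential decay comes from
Lemma~\ref{lem:small}, which is about as deep as Hoeffding's inequality and is
proved above. The saving is that this lemma applies to the adversary's event
itself. We never need the output distribution, a likelihood ratio, the
variables $L_i$ or a tail estimate for their sum.

The longer route does provide the intermediate expression
$\Ex[\sum_iL_i]_+$, which \cite{LABS} also uses for numerical estimates based
on Bennett's inequality and on simulation. These estimates are not part of the
theorem, and we do not rederive them.

\section{Related Work}
\label{sec:rw}

\emph{Amplification by shuffling.}
That shuffling strengthens local privacy was shown in \cite{CSUZZ,EFMRTT}. The
closest work to ours is \cite{BBGN}, together with its extension to dummies in
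\cite{LABS}. The form of the bound, the conditioning on $B$ and the mixture
decomposition in Appendix~\ref{app:generic} are theirs. Balle et al.\ also
analyze randomized response directly, using a ratio of multinomial
probabilities and two Chernoff bounds \cite[Theorem~3.1]{BBGN}. That result is
stated for $\epsilon\le1$ and gives a different bound. The clone argument of
Feldman, McMillan and Talwar~\cite{FMT} reduces general randomizers to a pair
of distributions built from binomial counts. It too gives a different bound,
and it needs both a reduction and a concentration step.

\emph{Recent analyses of the blanket.}
Su, Cheng and Wang~\cite{SCW} show that the blanket is optimal in a general
class of decompositions and evaluate its bound numerically. Takagi and
Liew~\cite{TL} determine its asymptotics. These works seek sharper estimates,
and both pass through the sum of privacy amplification variables. Entropy
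appears in the shuffle model in \cite{SCWinfo}, where the aim is to bound
mutual information rather than $(\epsilon,\delta)$.

\emph{Entropy and small sets.}
We claim no novelty for Lemma~\ref{lem:small}. For $T=2$ it is the symmetric
case of Chang's inequality, and our proof follows the entropic proof of
Impagliazzo, Moore and Russell~\cite{IMR}. Bounding the probability of an
event through the marginals of the conditioned law goes back to
Csisz\'ar~\cite{Csiszar} and Marton~\cite{Marton}. What we add is the
observation that this estimate, combined with \eqref{eq:violation}, already
yields the amplification theorem with its constants. We are not aware of an
earlier proof along these lines.

\section{Conclusion}
\label{sec:conclusion}

The privacy guarantee of a scrambler follows from two facts: an event can
distinguish neighboring inputs only if it biases a message, and a symmetric
event that biases one message biases all $k$ of them, which makes it rare. It
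would be interesting to find an equally short $(\epsilon,\delta)$ analysis for
the variant in \cite{LABS} that caps the number of messages per target, where
the dummies are no longer independent.

\begin{thebibliography}{99}

\bibitem{BBGN}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model.
In \emph{CRYPTO}, 2019. arXiv:1903.02837.

\bibitem{CSUZZ}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling.
In \emph{EUROCRYPT}, 2019.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{Csiszar}
I.~Csisz\'ar.
Sanov property, generalized $I$-projection and a conditional limit theorem.
\emph{Annals of Probability}, 12(3):768--793, 1984.

\bibitem{EFMRTT}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and
A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via
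anonymity. In \emph{SODA}, 2019.

\bibitem{FMT}
V.~Feldman, A.~McMillan, and K.~Talwar.
Hiding among the clones: A simple and nearly optimal analysis of privacy
amplification by shuffling. In \emph{FOCS}, 2021. arXiv:2012.12803.

\bibitem{IMR}
R.~Impagliazzo, C.~Moore, and A.~Russell.
An entropic proof of Chang's inequality. arXiv:1205.0263, 2012.

\bibitem{LABS}
R.~Ladjel, N.~Anciaux, A.~Bellet, and G.~Scerri.
Mitigating leakage from data dependent communications in decentralized
computing using differential privacy. arXiv:2112.12411, 2021.

\bibitem{Marton}
K.~Marton.
A simple proof of the blowing-up lemma.
\emph{IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem{SCW}
P.~Su, H.~Cheng, and P.~Wang.
Decomposition-based optimal bounds for privacy amplification via shuffling.
arXiv:2504.07414, 2025.

\bibitem{SCWinfo}
P.~Su, H.~Cheng, and P.~Wang.
Mutual information bounds in the shuffle model. arXiv:2511.15051, 2025.

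\bibitem{TL}
S.~Takagi and S.~P. Liew.
Analysis of shuffling beyond pure local differential privacy.
arXiv:2601.19154, 2026.

\bibitem{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendices

\section{Extension to General Local Randomizers}
\label{app:generic}

This appendix is not needed for Theorem~\ref{thm:main}. Let each source apply
a randomizer $\Rand$ whose output on input $x$ has law $\mu_x$, and let the
scrambler draw its $d$ dummies independently from a probability measure
$\omega$ on the same space.

\begin{theorem}
\label{thm:generic}
Suppose that every $\mu_x$ has a density $r_x$ with respect to $\omega$ taking
values in $[\gamma,\gamma+c]$, where $\gamma\in[0,1]$. Let $\epsilon>0$,
$a=e^\epsilon-1$, and let $b>0$ satisfy $b\ge c(1+e^\epsilon)$. Then the
shuffled list of $n+d$ messages is $(\epsilon,\delta_\star/e)$-DP, where
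$\delta_\star$ is given by the formulas of Theorem~\ref{thm:main} with
$\gamma$ in place of $\sigma$.
\end{theorem}

In \cite[Theorem~5]{LABS}, $\Rand$ is $\epsilon_0$-DP and
$\gamma\omega=\inf_x\mu_x$. Then
$\gamma\omega\le\mu_x\le e^{\epsilon_0}\gamma\omega$, so we may take
$c=\gamma(e^{\epsilon_0}-1)$. For $\epsilon_0>0$, the value
$b=\gamma(1+e^\epsilon)(e^{\epsilon_0}-e^{-\epsilon_0})$ used there is thus
admissible, and that theorem follows, with the same correction to the sign
of~$a$.

The proof uses Pinsker's inequality \cite[Lemma~2.5]{Tsybakov}: if a
probability measure $\nu$ has density $h$ with respect to $\omega$, and
$\tau=\sup_S|\nu(S)-\omega(S)|$, then $\int\ln h\,d\nu\ge2\tau^2$.

\begin{proof}
Fix an event $\Out$ and two inputs that differ only at source $n$, which holds
$x$ or $x'$. Since every output law dominates $\gamma\omega$, each of the
first $n-1$ sources can draw from $\omega$ with probability $\gamma$, and from
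a residual law otherwise. Condition on the set $B$ of those that draw from
$\omega$, and on the messages of those that do not. Put $k=|B|+1+d$. The
conditional probability of $\Out$, given the remaining $k$ messages, is a
symmetric function $f$ of them with values in $[0,1]$. Let $p_x$ and $p_{x'}$
be its means under the two inputs.

\emph{Step 1.}
Let $W\sim\omega^{\otimes k}$ and $q=\Ex f(W)$. If $q=0$, then $p_x=p_{x'}=0$
and \eqref{eq:goal} holds for them. Otherwise let $X$ have density $f/q$ with
respect to $\omega^{\otimes k}$. Its coordinates have a common law $\nu$, with
a density $h\le1/q$. Put $\tau=\sup_S|\nu(S)-\omega(S)|$. Then
\[
p_x=\Ex[f(W)r_x(W_1)]=q\int r_x\,d\nu .
\]
Since $\int r_x\,d\omega=1$ and $r_x$ takes values in an interval of length
$c$, we have $|p_x-q|\le qc\tau$. The same holds for $x'$, so
$p_x-e^\epsilon p_{x'}\le q(b\tau-a)$.

\emph{Step 2.}
Using $f\le1$, then Jensen's inequality, then Pinsker's inequality,
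\begin{align*}
1=\Ex\prod_{i=1}^kh(W_i)&\ge q\,\Ex\prod_{i=1}^kh(X_i)\\
&\ge q\exp\Big(k\int\ln h\,d\nu\Big)\ge q\,e^{2k\tau^2}.
\end{align*}

\emph{Step 3.}
These are the two bounds used in Step~3 of Section~\ref{sec:proof}, and $|B|$
is binomial with parameters $n-1$ and $\gamma$. That step therefore applies
with $\gamma$ in place of $\sigma$.
\end{proof}

\end{document}
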